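\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ed}{\mathcal{E}}
\begin{document}

\title{\bfseries Synchronization of Hegselmann-Krause Dynamics on Connected Networks via One Noisy Agent:\\ Critical Noise Strength and Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weak noise on one agent is known to eliminate disagreement in the Hegselmann-Krause (HK) model when every agent can observe every other. We study this intervention on an arbitrary connected undirected network with $n$ agents and $m$ links. Opinions are real numbers, the confidence threshold is $\epsilon$, and one agent of degree $k-1$ receives independent noise uniform on $[-\delta,\delta]$. The system synchronizes if all linked agents eventually stay within $\epsilon$ of each other. For every network we find the exact critical noise strength: from any initial state, synchronization has positive probability up to this strength and probability zero above it. We prove that the probability is one whenever $\delta\le \epsilon/(k(5+\ln n))$. Over all networks this bound is optimal up to a constant factor, and the logarithm is needed even for trees of maximum degree three. If all degrees are less than $D$ and $\delta\le c\epsilon/(D\ln n)$ for a small absolute constant $c$, the interaction graph changes $O(mD)$ times on average, and each fixed quantile of the synchronization time is polynomial in $n$, $\epsilon/\delta$ and the initial spread divided by $\delta$.
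\end{abstract}

\textbf{Keywords}: Disagreement elimination, social network, critical noise strength, Hegselmann-Krause model, opinion dynamics

\section{Introduction}

Bounded confidence gives a simple explanation of lasting disagreement. In the Hegselmann-Krause (HK) model \cite{HK}, each agent repeatedly averages the opinions that lie within a threshold $\epsilon$ of its own, and the group freezes into clusters that ignore one another \cite{BHT}. A basic control problem is to reunite such a group by an intervention that is small, reaches few agents, and uses no knowledge of their opinions.

Random noise is such an intervention. Su, Chen and Hong \cite{SCH} proved that noise on all agents synchronizes the model in a bounded interval. Su, Chen and Yu \cite{SCY} then showed that one agent is enough: if $n$ agents on the line are frozen in clusters, noise of strength at most $\epsilon/2n$ on a member of an extreme cluster merges them all almost surely. They conjectured that the critical strength is $\epsilon$, and this value was established for zero-mean noise in a bounded interval in \cite{SCYC}. Unbounded opinion spaces with noise on all agents were treated in \cite{SGCC,SJYC}.

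In these results any two agents interact as soon as their opinions are close. An intervention on one person, however, has to spread through that person's acquaintances. This setting is described by the social HK model \cite{For,BS,PFT}, in which two agents interact only if they are also linked in a fixed network. Experiments suggest that a few noisy participants can help a network to coordinate \cite{ShC}, and the concluding section of \cite{SCYC} asks what happens to noise-induced synchronization when a topology is combined with bounded confidence. The earlier proofs do not answer this question. They use the fact that a group of close opinions collapses to a point in one step, so that past noise is forgotten. On a network, past noise accumulates along the links, the order of opinions is not preserved, and a merger in one place may break links in another.

In this paper we treat every connected undirected network, every choice of the noisy agent and every initial state on the line, for noise uniform on $[-\delta,\delta]$. Let $k-1$ be the degree of the noisy agent and $D-1$ the maximum degree. We obtain three results.
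\begin{enumerate}
\item Each network $G$ has an explicit critical strength $\epsilon/\kappa(G)$, which separates a positive probability of synchronization from probability zero (Theorem \ref{thm:crit}).
\item Synchronization is almost sure on every network when $\delta\le\epsilon/(k(5+\ln n))$, and it is impossible on some networks when $\delta$ is a constant factor larger (Theorem \ref{thm:univ}).
\item For $\delta\le c\epsilon/(D\ln n)$, which is the optimal order in terms of $D$ and $n$, the quantiles of the synchronization time are polynomially bounded. For bounded degrees and large initial spread, the bound on the median is sharp up to a constant (Theorems \ref{thm:main} and \ref{thm:time}).
\end{enumerate}

We use the standard energy of the HK model \cite{RMF,Mar}, in the network form of \cite{BS}. Noise feeds energy into the system at every step, so the usual monotonicity argument is lost. We replace it by two estimates: each change of the interaction graph dissipates energy of order $\epsilon^2/D$, while the expected net gain between two changes is only of order $k\delta^2\ln(n\epsilon/\delta)$, however far apart the clusters are. The logarithm in the critical strength comes from a separate, sharp bound on the total flux of a random walk across one link.

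Section \ref{sec:form} sets up the model. Section \ref{sec:cons} proves synchronization under weak noise, Section \ref{sec:time} estimates its time, and Section \ref{sec:crit} determines the critical noise strength. Section \ref{sec:concl} concludes, and the lemmas are proved in the Appendix.

\section{Preliminaries and Formulation}\label{sec:form}

Let $G=(\V,\Ed)$ be a connected simple undirected graph on $\V=\{1,\dots,n\}$, $n\ge2$, with $m$ links. Put
\[
k=1+\deg_G(1),\qquad D=1+\max_i\deg_G(i),
\]
so that $2\le k\le D\le n$. Agent $i$ has opinion $x_i(t)\in\mathbb R$. The \emph{length} of a link $ij$ at time $t$ is $|x_i(t)-x_j(t)|$, and the link is \emph{active} if its length is at most $\epsilon>0$. The active links form a graph $G(t)$ on $\V$. Let $\mathcal N_i(t)$ consist of $i$ and its neighbors in $G(t)$. The model is
\begin{equation}\label{model}
x_i(t+1)=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x_j(t)+I_{\{i=1\}}\xi(t+1),
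\end{equation}
where $\xi(1),\xi(2),\dots$ are independent and uniform on $[-\delta,\delta]$, $\delta>0$. The initial state is an arbitrary point of $\mathbb R^n$. For complete $G$ this is the dynamics of \cite{SCY} with neutral noise. We write $S_t=\sum_{s\le t}\xi(s)$ and let $\mathcal F_t$ be the $\sigma$-algebra generated by $\xi(1),\dots,\xi(t)$. The letter $C$ denotes absolute constants.

\begin{defn}
Let
\[
d_\Ed(t)=\max_{ij\in\Ed}|x_i(t)-x_j(t)|,\qquad d_\V(t)=\max_{i,j\in\V}|x_i(t)-x_j(t)|,
\]
and let $d_\Ed,d_\V$ be their upper limits as $t\to\infty$.\\
(i) The \emph{synchronization time} is $T=\inf\{t: d_\Ed(t')\le\epsilon\text{ for all }t'\ge t\}$. The system \emph{synchronizes} if $T<\infty$.\\
(ii) As in \cite{SCY}, the system reaches \emph{$\phi$-consensus} if $d_\V\le\phi$.\\
(iii) A time $t\ge1$ is a \emph{switch} if $G(t)\ne G(t-1)$. The number of switches is $N$.
\end{defn}

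Between switches the dynamics is linear. For a subgraph $H$ of $G$, let $w_i=1+\deg_H(i)$, $w(B)=\sum_{i\in B}w_i$ and $M=\mathrm{diag}(w_i)$. Note that $w(H)\le n+2m\le4m$. Let $L$ be the Laplacian of $H$, and define
\[
A=I-M^{-1}L,\qquad Q(y)=y^\top Ly=\sum_{ij\in H}(y_i-y_j)^2,\qquad \Gamma(y)=Q(y)-Q(Ay).
\]
Thus $A$ is the averaging matrix of $H$. Choose a basis $\psi_0,\psi_1,\dots$, orthonormal for the inner product $y^\top Mz$, with $L\psi_l=\mu_lM\psi_l$ and $0=\mu_0\le\mu_1\le\cdots$. Then
\begin{equation}\label{spec}
A^tM^{-1}=\sum_l(1-\mu_l)^t\psi_l\psi_l^\top,\qquad (L+rM)^{-1}=\sum_l\frac{\psi_l\psi_l^\top}{r+\mu_l}\quad(r>0).
\end{equation}
If $H$ is connected and contains agent 1, define
\begin{equation}\label{kappa}
\kappa_{ij}(H)=\sum_{t\ge0}\big|(A^t)_{i1}-(A^t)_{j1}\big|,\qquad \kappa(H)=\max_{ij\text{ a link of }H}\kappa_{ij}(H).
\end{equation}
We set $\kappa(H)=0$ if $H$ is a single vertex. Otherwise the term $t=0$ shows that $\kappa(H)\ge1$. The quantity $\kappa(H)$ is a single-link analogue of the local divergence of \cite{RSW}, which sums over all links.

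The next lemma collects elementary facts. Parts (b) and (c) are standard in the theory of electrical networks \cite{LP}. We write $e_a$ for the coordinate vector of $a$.

\begin{lem}\label{lem:basic}
Let $H$ be a subgraph of $G$. In (b) and (c), let $H$ be connected with diameter $\Delta_H$.
\begin{enumerate}
\item[(a)] All $\mu_l<2$, and for every vertex $i$ and vector $y$,
\[
\sum_l\frac{\psi_l(i)^2}{2-\mu_l}\le\min\Big\{\frac12,\frac2{w_i}\Big\},\qquad (Ly)_i^2\le2w_i\Gamma(y),\qquad \Gamma(Ay)\le\Gamma(y).
\]
\item[(b)] For $l\ge1$ we have $|1-\mu_l|\le\lambda_H:=1-1/(n\,w(H))$. Moreover,
\[
\sum_{l\ge1}\frac{\psi_l(i)^2}{\mu_l}\le\Delta_H,\qquad \sum_{l\ge1}\frac{(\psi_l(i)-\psi_l(j))^2}{\mu_l}\le\mathrm{dist}_H(i,j).
\]
\item[(c)] For $r>0$, the vector $u=(L+rM)^{-1}e_a=\sum_{t\ge0}(1+r)^{-t-1}A^tM^{-1}e_a$ is positive, is largest at $a$, and changes by at most $1$ along each link. The formula $\nu(B)=r\sum_{i\in B}w_iu_i$ defines a probability measure, and
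\begin{equation}\label{flux}
\sum_{ij\in H:\ i\in B,\ j\notin B}(u_i-u_j)=I_{\{a\in B\}}-\nu(B).
\end{equation}
\end{enumerate}
\end{lem}

\section{$\phi$-consensus of the noisy network}\label{sec:cons}

Our first theorem shows that weak noise on one agent synchronizes every connected network, with a bound on the number of switches that does not depend on the initial opinions.

\begin{thm}\label{thm:main}
There is an absolute constant $c_0>0$ such that, if
\begin{equation}\label{weak}
0<\delta\le\frac{c_0\,\epsilon}{k\ln n+\sqrt{kD\ln n}},
\end{equation}
then for every initial state the system (\ref{model}) satisfies $\E N\le512mD+3$, and almost surely (a.s.)
\[
T<\infty,\qquad d_\Ed\le k\delta(5+\ln\Delta_G),\qquad d_\V\le k\delta(1+\Delta_G).
\]
In particular, this holds for $0<\delta\le c_0\epsilon/(3D\ln n)$.
\end{thm}

Unlike the theorem of \cite{SCY}, this needs neither a frozen initial state nor an extreme position of the noisy agent, and that agent may have a single acquaintance. On networks of bounded degree the admissible strength has order $\epsilon/\ln n$. We do not optimize absolute constants.

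The proof rests on four lemmas. The first limits the stretch that bounded noise can build up on one link.

\begin{lem}\label{lem:log}
Let $H$ be a connected subgraph of $G$ that contains agent 1 and at least one link. Then $\kappa(H)\le k(5+\ln\Delta_H)$, and $\kappa_{ij}(H)\le k(1+\Delta_H)$ for all vertices $i,j$ of $H$.
\end{lem}

Put $\theta=k\delta^2$ and $\Lambda=n\epsilon/\delta$. Given $c_1\in(0,1]$, we can choose $c_0$ so small that (\ref{weak}) implies
\begin{equation}\label{small}
k\delta(5+\ln n)\le\epsilon/4,\qquad \theta\ln\Lambda\le c_1\epsilon^2/D.
\end{equation}
The first inequality is clear. For the second, write $\delta=\eta\epsilon/\sqrt{kD\ln n}$ with $\eta\le c_0<1$. Then $\Lambda\le n^3/\eta$ and $D\theta\ln\Lambda\le\eta^2(3+\log_2(1/\eta))\epsilon^2$. The constants in the lemmas below do not depend on $c_1$.

Define the energy
\[
\Phi_t=\sum_{ij\in\Ed}\min\{(x_i(t)-x_j(t))^2,\epsilon^2\}\in[0,m\epsilon^2],
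\]
and let $\Gamma_t\ge0$ be $\Gamma(x(t))$ computed for the graph $G(t)$.

\begin{lem}\label{lem:switch}
Suppose $k\delta\le\epsilon/4$. Then $\Phi_{t+1}\le\Phi_t-\Gamma_t/2+5\theta$ for all $t$. If $G(t+1)\ne G(t)$, then
\[
\Gamma_t+\Gamma_{t+1}\ge\frac{\epsilon^2}{64D}.
\]
\end{lem}

\begin{rem}
The lemma also holds for $\delta=0$, and then gives $N\le256mD=O(n^3)$. The bound on link breaks of the noise-free model in \cite{PFT} is $O(n^5)$.
\end{rem}

The \emph{cluster} at time $t$ is the component of agent 1 in $G(t)$. In the next two lemmas, $H$ is the cluster at time 0. A link of $G$ \emph{touches} $H$ if it has at least one end in $H$. Let $\sigma$ be the first time at which a link touching $H$ changes its status, and let $\tau\le\sigma$ be the first switch. Set
\[
t_0=\lceil2n\,w(H)\ln\Lambda\rceil.
\]

\begin{lem}\label{lem:wait}
Assume (\ref{small}).
\begin{enumerate}
\item[(i)] If a link of $H$ becomes inactive at time $\sigma$, then $\sigma<t_0$.
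\item[(ii)] If an inactive link has both ends in $H$, then $\E\sigma\le2t_0$.
\item[(iii)] If $ij\in\Ed$ with $i\in H$ and $j\notin H$, then for all $t<\sigma$,
\[
\mathrm{sign}(x_j(0)-x_i(0))\,S_t\le4m\big(|x_j(t)-x_i(0)|+4n\epsilon\big).
\]
\item[(iv)] If $G(0)\ne G$, then $\sigma<\infty$ a.s. For every initial state and every $t\ge1$,
\begin{align}
\E\big[(1-e^{-\sigma/t})I_{\{\sigma<\infty\}}\big]&\le\frac{Cm(d_\V(0)+n\epsilon)}{\delta\sqrt t},\label{laplace}\\
\E\big[(d_\V(\sigma)-d_\V(0))^+I_{\{\sigma<\infty\}}\big]&\le Cn\epsilon.\label{width}
\end{align}
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:gain}
Assume (\ref{small}). For every initial state,
\[
\E\big[(\Phi_{\tau-1}-\Phi_0)^+I_{\{\tau<\infty\}}\big]\le C\theta\ln\Lambda.
\]
\end{lem}

Lemma \ref{lem:switch} says that simultaneous formations and breaks of links cannot cancel, so every switch costs energy. Lemma \ref{lem:gain} says that the noise stores little energy while the system waits for a switch, even though this wait may have infinite mean.

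\medskip
\noindent\emph{Proof of Theorem \ref{thm:main}.}
Let $\tau_0=0$ and let $\tau_1<\tau_2<\cdots$ be the switches, with $\tau_j=\infty$ for $j>N$. Define
\[
Z_j=(\Phi_{\tau_{j+1}-1}-\Phi_{\tau_j+1})^+\quad\text{if }\tau_j+2\le\tau_{j+1}<\infty,
\]
and $Z_j=0$ otherwise. Lemma \ref{lem:gain} and the strong Markov property at $\tau_j+1$ give $\E Z_j\le C\theta\ln\Lambda\cdot P\{N\ge j\}$. We fix $c_1$, and hence $c_0$, so that $10\theta+C\theta\ln\Lambda\le\epsilon^2/(512D)$.

Suppose $\tau_{j+1}<\infty$. Apply the first part of Lemma \ref{lem:switch} to the first and the last step between $\tau_j$ and $\tau_{j+1}$. Whether or not these steps coincide,
\[
\Phi_{\tau_{j+1}}-\Phi_{\tau_j}\le-\tfrac14\big(\Gamma_{\tau_j}+\Gamma_{\tau_{j+1}-1}\big)+10\theta+Z_j.
\]
Fix an integer $J_0$ and sum over $j<J:=\min\{N,J_0\}$. The second part of Lemma \ref{lem:switch}, used at $\tau_1,\dots,\tau_{J-1}$, yields
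\[
\frac{(J-1)\epsilon^2}{256D}\le m\epsilon^2+\sum_{j<J}(10\theta+Z_j).
\]
The last sum has expectation at most
\[
\frac{\epsilon^2}{512D}\sum_{j<J_0}P\{N\ge j\}\le\frac{\epsilon^2(1+\E J)}{512D}.
\]
Hence $\E J\le512mD+3$, and letting $J_0\to\infty$ bounds $\E N$.

So $G(t)$ is a.s. eventually constant. By Lemma \ref{lem:wait}(iv), every time with $G(t)\ne G$ is a.s. followed by a switch. The final graph is therefore $G$, that is, $T<\infty$. For $t\ge T$, with $A$ the averaging matrix of $G$,
\[
x(t)=A^{t-T}x(T)+\sum_{s=0}^{t-T-1}\xi(t-s)A^se_1.
\]
The first term tends to a constant vector, so $\limsup_t|x_i(t)-x_j(t)|\le\delta\kappa_{ij}(G)$. Lemma \ref{lem:log} now gives the bounds on $d_\Ed$ and $d_\V$. \hfill$\Box$

\section{Time of reaching synchronization}\label{sec:time}

With neutral noise, $\E T$ is infinite for a divided frozen state even on the complete graph \cite{SCY}. We therefore estimate the tail of $T$.

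\begin{thm}\label{thm:time}
Write $W=d_\V(0)$.
\begin{enumerate}
\item Under (\ref{weak}), for every initial state and every $t\ge1$,
\[
P\{T>t\}\le\frac{Cm^2D\,(W+nmD\epsilon)}{\delta\sqrt t}.
\]
\item Let $G$ be the path $1,2,\dots,n$ with $n\ge3$, and let $\delta\le\epsilon/2$. Suppose $x_i(0)=0$ for odd $i$ and $x_i(0)=W\ge4n\epsilon$ for even $i$. Then
\[
P\{T\le t\}\le\frac{27\,\delta^2t}{n^4W^2}.
\]
\end{enumerate}
\end{thm}

\begin{rem}
Fix a degree bound that allows paths, and let $n\ge4$ and $W\ge n^2\epsilon$. Under (\ref{weak}), the two parts show that the worst-case median of $T$ has exact order $n^4W^2/\delta^2$.
\end{rem}

\noindent\emph{Proof of Theorem \ref{thm:time}.}
(1) Let $\sigma_0=0$, and let $\sigma_{j+1}$ be the first time after $\sigma_j$ at which a link touching the cluster of time $\sigma_j$ changes its status. Let $N'\le N$ be the last index with $\sigma_{N'}<\infty$. If $T>0$, some link touching the cluster is inactive at time $T-1$ and active at time $T$. Thus $T=\sigma_{N'}$ a.s.

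Put $W_j=d_\V(\sigma_j)$ and $K=512mD+4$, so that $\E(N'+1)\le K$ from every state. The function $s\mapsto1-e^{-s/t}$ is subadditive. By (\ref{laplace}) and the strong Markov property,
\begin{equation}\label{tailsum}
P\{T>t\}\le2\,\E(1-e^{-T/t})\le\frac{Cm}{\delta\sqrt t}\,\E\sum_{j=0}^{N'}(W_j+n\epsilon).
\end{equation}
Let $U_i=(W_i-W_{i-1})^+$ if $\sigma_i<\infty$, and $U_i=0$ otherwise. By (\ref{width}), $\E U_i\le Cn\epsilon\,P\{N'\ge i-1\}$. Since $U_i$ is known at time $\sigma_i$,
\[
\E\sum_{j=0}^{N'}W_j\le KW+\sum_{i\ge1}\E[U_i(N'-i+1)]\le KW+K\sum_{i\ge1}\E U_i\le KW+CK^2n\epsilon.
\]
Substituting this into (\ref{tailsum}) proves part 1.

(2) Suppose the cluster is $\{1,\dots,j\}$, and put $g_i=x_{i+1}-x_i$ for $i<j$. If $j=2$, one step replaces $g_1$ by $-\xi$. If $j\ge3$, the new differences are
\[
g_1'=\frac{g_1}6+\frac{g_2}3-\xi,\qquad g_i'=\frac{g_{i-1}+g_i+g_{i+1}}3\quad(1<i<j-1),\qquad g_{j-1}'=\frac{g_{j-1}}6+\frac{g_{j-2}}3.
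\]
So no active link ever breaks. Agent $j$ keeps its initial opinion until the time $T_j$ at which it joins the cluster, and $T=T_n$.

Let $2\le j<n$. Between $T_j$ and $T_{j+1}$, the mean of $x_1,\dots,x_j$ with weights $2,3,\dots,3,2$ has increments $2\xi/(3j-2)$. It must travel at least $W-2n\epsilon\ge W/2$ in the direction $(-1)^{j+1}$. Hence
\[
(-1)^{j+1}(S_{T_{j+1}}-S_{T_j})\ge(3j-2)W/4\ge jW/2.
\]
Consider the martingale whose increment at time $s$ is $(-1)^{j+1}\xi(s)$ if $T_j<s\le T_{j+1}$ for some $2\le j<n$, and zero otherwise. At time $T$ it is at least $\sum_{j=2}^{n-1}jW/2\ge n^2W/9$. Its variance at time $t$ is at most $t\delta^2/3$. Doob's maximal inequality gives part 2. \hfill$\Box$

\section{Critical noise strength}\label{sec:crit}

We now drop condition (\ref{weak}). Let $\kappa^*(G)$ be the maximum of $\kappa(H)$ over the connected induced subgraphs $H$ of $G$ that contain agent 1.

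\begin{thm}\label{thm:crit}
For every connected network $G$, every $\delta>0$ and every initial state, the system (\ref{model}) satisfies:
\begin{enumerate}
\item $P\{T<\infty\}=0$ if $\delta>\epsilon/\kappa(G)$;
\item $P\{T<\infty\}>0$ if $\delta\le\epsilon/\kappa(G)$;
\item $P\{T<\infty\}=1$ if $\delta\le\epsilon/\kappa^*(G)$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:univ}
\begin{enumerate}
\item If $0<\delta\le\epsilon/(k(5+\ln n))$, then the system (\ref{model}) synchronizes a.s. on every connected network and from every initial state.
\item There is an absolute constant $C_0$ with the following property. For all integers $4\le D\le n$ and $2\le k\le D$, there is a connected network on $n$ agents, with all degrees less than $D$ and $\deg(1)<k$, on which $P\{T<\infty\}=0$ for every initial state and every $\delta\ge C_0\epsilon/(k\ln n)$. If $D\le n^{3/4}$, the network can be taken to be a tree.
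\end{enumerate}
\end{thm}

\begin{rem}
On a complete graph only the term $t=0$ of (\ref{kappa}) is nonzero, so $\kappa=\kappa^*=1$. Theorem \ref{thm:crit} then gives the critical value $\epsilon$ conjectured in \cite{SCY}, for neutral noise on the whole line. In contrast, the case $k=D=n$ of Theorem \ref{thm:univ} shows that for large $n$ even the strength $\epsilon/2n$ of \cite{SCY} is too large for some networks. Failure here means that some link is inactive at infinitely many times. We do not claim that the opinions diverge.
\end{rem}

Two more lemmas are needed. The first transfers Theorem \ref{thm:time} to stronger noise by conditioning the noise to be weak for a while.

\begin{lem}\label{lem:reach}
Let $H$ be a connected network that contains agent 1 and satisfies $\delta\kappa(H)\le\epsilon$. For every $W>0$ there are an integer $t_*$ and $p>0$ such that the system (\ref{model}) on $H$ has $P\{T\le t_*\}\ge p$ from every initial state of spread at most $W$.
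\end{lem}

\begin{lem}\label{lem:example}
There is an absolute constant $c>0$ such that, for $n,D,k$ as in part 2 of Theorem \ref{thm:univ}, some connected network $G$ on $n$ agents with these degree bounds has $\kappa(G)\ge ck\ln n$. It is a tree if $D\le n^{3/4}$.
\end{lem}

Treating the noise as a control goes back to \cite{Chen}. For part 3 of Theorem \ref{thm:crit} we also follow \cite{SGCC} in seeking a uniformly positive probability of success after unbounded waiting times.

\medskip
\noindent\emph{Proof of Theorem \ref{thm:crit}.}
(1) Choose a link $ij$ and an integer $t_*$ with $\delta\sum_{s<t_*}|h_s|>\epsilon$, where $h_s=(A^s)_{i1}-(A^s)_{j1}$ is computed for $G$. If all links are active during $[t,t+t_*]$, then $x_i(t+t_*)-x_j(t+t_*)$ is the sum of an $\mathcal F_t$-measurable term and
\[
Y=\sum_{s<t_*}h_s\,\xi(t+t_*-s).
\]
The variable $Y$ is symmetric and independent of $\mathcal F_t$, and $p=P\{Y>\epsilon\}>0$. So, given $\mathcal F_t$, all links are active during $[t,t+t_*]$ with probability at most $1-p$. Iterating gives $P\{T\le t\}=0$ for each $t$.

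(2) This is Lemma \ref{lem:reach} with $H=G$.

(3) Here $\delta\le\epsilon$, so an opinion moves by at most $2\epsilon$ in one step. Let $R_0=2\epsilon$. Given $R_l$, choose $s_l$ and $p_l>0$ that serve as $t_*$ and $p$ in Lemma \ref{lem:reach}, with $W=nR_l$, for all connected induced subgraphs containing agent 1. Set $R_{l+1}=R_l+4\epsilon s_l$, and let $p=\min_{l<n}p_l$.

For a state $x$, let $U_l(x)$ be the set of agents joined to agent 1 by a path of links of length at most $R_l$. These sets increase with $l$, so $U:=U_l(x)=U_{l+1}(x)$ for some $l<n$. The opinions in $U$ have spread at most $nR_l$, and each link leaving $U$ is longer than $R_{l+1}$.

Start from $x$, and let $\zeta$ be the first time at which a link leaving $U$ has length at most $2\epsilon$. Then $\zeta>s_l$. Up to time $\zeta$, the agents of $U$ follow the system on the induced network $G[U]$ with the same noise, and the other agents stay in a fixed bounded interval. Let $B$ be the event that the system on $G[U]$ has all links active from time $s_l$ on. Then $P(B)\ge p$.

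If $U=\V$, then $T<\infty$ on $B$. Suppose $U\ne\V$. On $B$, each opinion in the system on $G[U]$ stays within a bounded distance of a positive multiple of $S_t$, and $S_t$ is a.s. unbounded in both directions. The signed length of a link changes by at most $4\epsilon$ in one step, so it cannot jump over $[-2\epsilon,2\epsilon]$. Thus $\zeta<\infty$ a.s. on $B$, and then
\[
U_0(x(\zeta))\supsetneq U\supseteq U_0(x).
\]

Let $q_r$ be the infimum of $P\{T<\infty\}$ over initial states with $|U_0(x)|\ge r$, and put $q_{n+1}=1$. The strong Markov property, at the first time when $|U_0(x(t))|\ge r+1$, gives $q_r\ge pq_{r+1}$. Hence $q_1\ge p^n$. It follows that $P\{T<\infty\mid\mathcal F_t\}\ge p^n$ for all $t$, and L\'evy's zero-one law gives $T<\infty$ a.s. \hfill$\Box$

\medskip
\noindent\emph{Proof of Theorem \ref{thm:univ}.}
Lemma \ref{lem:log} gives $\kappa^*(G)\le k(5+\ln n)$, so part 1 follows from part 3 of Theorem \ref{thm:crit}. Part 2 follows from Lemma \ref{lem:example} and part 1 of Theorem \ref{thm:crit}, with $C_0=2/c$. \hfill$\Box$

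\section{Conclusions}\label{sec:concl}

For scalar opinions and uniform neutral noise, the single-agent intervention of \cite{SCY} works on every connected undirected network. The largest strength that is safe on all networks has order $\epsilon/(k\ln n)$. It is governed by the degree of the chosen agent and depends only logarithmically on the size of the group. Under (\ref{weak}), the quantiles of the synchronization time are polynomially bounded.

Two questions remain open. For $\epsilon/\kappa^*(G)<\delta\le\epsilon/\kappa(G)$ we have proved that synchronization has positive probability, but not that it is almost sure. Also, our time bound reaches the order $\epsilon/(k\ln n)$ only when $D=O(k\ln n)$. Oriented noise and leader agents on networks are not treated here.

\appendix

\section{Proof of Lemma \ref{lem:basic}}
\begin{proof}
(a) Since $(z_i+z_j)^2+2z_j^2\ge\frac23z_i^2$, for every vector $z$ and vertex $i$,
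\begin{equation}\label{signless}
z^\top(2M-L)z=2\sum_az_a^2+\sum_{ab\in H}(z_a+z_b)^2\ge\max\{2,w_i/2\}\,z_i^2.
\end{equation}
Hence all $\mu_l<2$. Expanding $z$ in the basis $(\psi_l)$ shows that $\sum_l\psi_l(i)^2/(2-\mu_l)$ is the supremum of $z_i^2/(z^\top(2M-L)z)$, which gives the first inequality. For $z=-M^{-1}Ly$ we have $\Gamma(y)=Q(y)-Q(y+z)=z^\top(2M-L)z$, so (\ref{signless}) gives the second. The third follows from $\Gamma(y)=\sum_l\mu_l^2(2-\mu_l)(\psi_l^\top My)^2$.

(b) The Cauchy-Schwarz inequality along a shortest path gives $(y_i-y_j)^2\le\mathrm{dist}_H(i,j)\,Q(y)$. If $\sum_aw_ay_a=0$, then also $y_i^2\le\max_j(y_i-y_j)^2\le\Delta_HQ(y)$. The two sums in (b) are the suprema of $y_i^2/Q(y)$ and $(y_i-y_j)^2/Q(y)$ over such $y\neq0$. Next, multiply the first sums of (a) and (b) by $w_i$ and add over $i$. This gives $1/(2-\mu_l)\le w(H)/2$ and $1/\mu_l\le\Delta_Hw(H)$ for $l\ge1$, whence $|1-\mu_l|\le\lambda_H$.

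(c) The series follows from $L+rM=M((1+r)I-A)$, and it is positive because $H$ is connected. Summing $(L+rM)u=e_a$ over $B$ gives (\ref{flux}). Taking all vertices shows that $\nu$ has mass one. For a nonempty set $B=\{i:u_i\ge s\}$, the left side of (\ref{flux}) has no negative terms and $\nu(B)>0$. So $a\in B$, and each term is at most $1$.
\end{proof}

\section{Proof of Lemma \ref{lem:log}}
\begin{proof}
Write $\Delta=\Delta_H$. For vertices $i\ne j$, let $f_t=A^tM^{-1}(e_i-e_j)$ and $F(a)=\sum_t|f_t(a)|$. Since $A^tM^{-1}$ is symmetric, $\kappa_{ij}(H)=w_1F(1)\le kF(1)$. Put $a_l=\psi_l(i)+\psi_l(j)$ and $b_l=\psi_l(i)-\psi_l(j)$, so that $b_0=0$. By (\ref{spec}), the Cauchy-Schwarz inequality and Lemma \ref{lem:basic}(a), every vertex $v$ satisfies
\begin{equation}\label{Fbound}
F(v)\le\sum_{l\ge1}|\psi_l(v)b_l|\Big(\frac1{\mu_l}+\frac1{2-\mu_l}\Big)\le1+\sum_{l\ge1}\frac{|\psi_l(v)b_l|}{\mu_l}.
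\end{equation}
By Lemma \ref{lem:basic}(b) this is at most $1+\Delta$, which proves the second claim.

Now let $ij$ be a link. From $f_{t+1}=Af_t$ we get $F\le AF$ outside $\{i,j\}$. If $F$ is maximal at a vertex outside $\{i,j\}$, it is therefore maximal at all neighbors of that vertex. So the maximum is attained in $\{i,j\}$, say at $i$. Since $\psi_l(i)=(a_l+b_l)/2$ and $\sum_{l\ge1}b_l^2/\mu_l\le1$, (\ref{Fbound}) gives
\begin{equation}\label{Sigma}
F(1)\le F(i)\le\frac32+\frac\Sigma2,\qquad \Sigma:=\sum_{l\ge1}\frac{|a_lb_l|}{\mu_l}=\int_0^\infty\sum_{l\ge1}\frac{|a_lb_l|}{(r+\mu_l)^2}\,dr.
\end{equation}

For $r>0$, let $R=(L+rM)^{-1}$, $u^\pm=R(e_i\pm e_j)$, and
\[
g(r)=u^+_i+u^+_j=\sum_{l\ge0}\frac{a_l^2}{r+\mu_l}.
\]
The function $g$ decreases strictly from $\infty$ to $0$. We claim that, coordinatewise,
\begin{equation}\label{compare}
|u^-|\le\min\{1,2/g\}\,u^+.
\end{equation}
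The bound $|u^-|\le u^+$ holds because $R$ has positive entries. By Lemma \ref{lem:basic}(c), the numbers $\alpha=R_{ii}-R_{ij}$ and $\beta=R_{jj}-R_{ij}$ lie in $[0,1]$. Hence
\[
g\,|u_i^-|=\alpha(\alpha+\beta+4R_{ij})\le2\alpha+4R_{ij}=2u_i^+,
\]
and likewise at $j$. So the two vectors $h=(2/g)u^+\pm u^-$ are nonnegative at $i$ and $j$. They satisfy $(L+rM)h=0$ at all other vertices, which excludes a negative minimum there. This proves (\ref{compare}).

With $\|y\|^2=y^\top My$, it follows from (\ref{spec}) and (\ref{compare}) that
\[
\sum_{l}\frac{a_l^2}{(r+\mu_l)^2}=\|u^+\|^2=-g',\qquad \sum_{l}\frac{b_l^2}{(r+\mu_l)^2}=\|u^-\|^2\le\min\{1,2/g\}^2\,(-g').
\]
Split the integral in (\ref{Sigma}) at the point $r_0$ where $g(r_0)=4\Delta$. By the Cauchy-Schwarz inequality, the part over $r>r_0$ is at most
\[
\int_{r_0}^\infty\|u^+\|\,\|u^-\|\,dr\le\int_0^{4\Delta}\min\{1,2/s\}\,ds=2+2\ln(2\Delta).
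\]
Lemma \ref{lem:basic}(b) gives $\sum_{l\ge1}a_l^2/\mu_l\le4\Delta$, so the part over $r<r_0$ is at most
\[
\Big(\sum_{l\ge1}\frac{a_l^2}{\mu_l}\Big)^{1/2}\Big(\int_0^{r_0}\|u^-\|^2dr\Big)^{1/2}\le\sqrt{4\Delta}\,\Big(\int_{4\Delta}^\infty\frac{4\,ds}{s^2}\Big)^{1/2}=2.
\]
Thus $F(1)\le\frac72+\ln(2\Delta)\le5+\ln\Delta$.
\end{proof}

\section{Proof of Lemma \ref{lem:switch}}
\begin{proof}
Let $A,L,Q,w_i$ refer to $G(t)$, and let $L'$ be the Laplacian of $G(t+1)$. Write $x=x(t)$ and $x'=x(t+1)=Ax+\xi e_1$. In $\Phi_{t+1}$, bound the term of each link of $G(t)$ by its squared length, and every other term by $\epsilon^2$. By Lemma \ref{lem:basic}(a),
\begin{align*}
\Phi_{t+1}-\Phi_t\le Q(x')-Q(x)&=-\Gamma_t+2\xi(LAx)_1+L_{11}\xi^2\\
&\le-\Gamma_t+2\sqrt{2\theta\Gamma_t}+\theta\le-\Gamma_t/2+5\theta.
\end{align*}

Now suppose $G(t+1)\ne G(t)$, and put $v=x'-x$. Note that $\delta\le\epsilon/8$. If $|v_i|\ge\epsilon/4$ for some $i$, then $|(Lx)_i|\ge w_i\epsilon/8$, so $\Gamma_t\ge\epsilon^2/128\ge\epsilon^2/(64D)$. We may therefore assume that all $|v_i|<\epsilon/4$.

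Among the ends of the links that change status, choose $i$ with the largest $v_i$. Each such link $ij$ at $i$ satisfies $x_i'-x_j'\ge x_i-x_j$. If it breaks, then $x_i'-x_j'>\epsilon$. If it forms, then $x_i-x_j<-\epsilon$, and so $x_i'-x_j'<-\epsilon/2$. In both cases its contribution to $((L'-L)x')_i$ is less than $-\epsilon/2$. Hence, by Lemma \ref{lem:basic}(a),
\[
\frac\epsilon2<|(L'x')_i|+|(LAx)_i|+|L_{i1}|\delta\le\sqrt{2D\Gamma_{t+1}}+\sqrt{2D\Gamma_t}+\frac\epsilon4.
\]
This gives $4D(\Gamma_t+\Gamma_{t+1})\ge\epsilon^2/16$.
\end{proof}

\section{Proof of Lemma \ref{lem:wait}}\label{app:wait}
\begin{proof}
All matrices refer to $H$. Let $y(0)$ be the restriction of $x(0)$ to $H$, and define for all $t$
\begin{equation}\label{linear}
y(t)=A^ty(0)+z(t),\qquad z(t)=\sum_{s=0}^{t-1}\xi(t-s)A^se_1.
\end{equation}
For $t\le\sigma$, the opinions in $H$ equal $y(t)$. The other agents follow the noise-free dynamics of the network they induce, so they stay in the convex hull $\mathcal I$ of the initial opinions. The mean $\bar y=\sum_iw_iy_i/w(H)$ satisfies
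\begin{equation}\label{mean}
\bar y(t)=\bar y(0)+\frac{w_1}{w(H)}S_t.
\end{equation}

Averaging moves agent $i$ by at most $(1-1/|\mathcal N_i(t)|)\epsilon$, and $\delta<\epsilon/k$. So every opinion moves by less than $\epsilon$ in one step. Consequently the signed length of a link keeps its sign while the link is inactive, and $y(t)$ has spread at most $2n\epsilon$ for $t\le\sigma$. If $Q(y)\le m\epsilon^2$ and $t\ge t_0$, Lemma \ref{lem:basic}(b) and $\Lambda\ge n$ give
\begin{equation}\label{relax}
Q(A^ty)\le\Lambda^{-4}m\epsilon^2\le\delta^2/n,\quad\text{so the spread of $A^ty$ is at most $\delta$.}
\end{equation}

(i) For $t\ge t_0$ and a link $ij$ of $H$, (\ref{relax}), Lemma \ref{lem:log} and (\ref{small}) give $|y_i(t)-y_j(t)|\le\delta+\delta\kappa(H)\le\epsilon$.

(ii) We may assume that $y_i(t)-y_j(t)>\epsilon$ for all $t<\sigma$. Given $\mathcal F_s$, on $\{s<\sigma\}$, the difference $y_i(s+t_0)-y_j(s+t_0)$ is a symmetric variable plus a constant of size at most $\delta$. So $\sigma\le s+t_0$ with conditional probability at least $1/2$, and $\E\sigma\le2t_0$.

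(iii) By reflection, assume $x_j(0)>x_i(0)$. For $t<\sigma$ we have $x_i(t)<x_j(t)$, and so $\bar y(t)-\bar y(0)\le x_j(t)-x_i(0)+4n\epsilon$. Now use (\ref{mean}) and $w(H)\le4m$.

(iv) For $a>0$, let $\rho(a)=\inf\{s:S_s>a\}$, which is a.s. finite. For $t\ge1$ and $\beta=4/(\delta\sqrt t)$ we have $\E e^{\beta\xi(1)}\ge1+\beta^2\delta^2/6\ge e^{1/t}$. So $e^{\beta S_s-s/t}$ is a submartingale in $s$, bounded up to time $\rho(a)$. Optional stopping gives $\E e^{-\rho(a)/t}\ge e^{-\beta(a+\delta)}$, and therefore
\begin{equation}\label{walk}
\tfrac12P\{\rho(a)>t\}\le\E(1-e^{-\rho(a)/t})\le\frac{4(a+\delta)}{\delta\sqrt t}.
\end{equation}

If some agent is outside $H$, then some link leaves $H$. After a reflection if necessary, (iii) gives $\sigma\le\rho(4m(d_\V(0)+4n\epsilon))$. So $\sigma$ is finite and (\ref{laplace}) follows from (\ref{walk}). If $H$ contains all agents and $G(0)\ne G$, then (ii) applies. If $G(0)=G$, then $\sigma<t_0$ or $\sigma=\infty$ by (i). In these two cases, $1-e^{-s}\le\sqrt s$ bounds the left side of (\ref{laplace}) by $\sqrt{2t_0/t}$. This is enough, because $t_0\le3n\,w(H)\ln\Lambda$ and (\ref{small}) give $\delta^2t_0\le12nm\epsilon^2$.

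It remains to prove (\ref{width}). Let $\sigma'=\sigma$ if the hypothesis of (ii) holds, and $\sigma'=\min\{\sigma,t_0\}$ otherwise. Then $\E\sigma'\le2t_0$. Suppose $\sigma<\infty$. If a link leaving $H$ becomes active at time $\sigma$, some opinion in $H$ is then within $\epsilon$ of $\mathcal I$. If not, then $\sigma=\sigma'$ by (i). Since $\bar y(0)\in\mathcal I$, in both cases
\[
d_\V(\sigma)\le d_\V(0)+3n\epsilon+|\bar y(\sigma')-\bar y(0)|.
\]
By (\ref{mean}) and Wald's second identity, the last term has second moment at most
\[
(w_1/w(H))^2\,\delta^2\cdot2t_0\le6n\theta\ln\Lambda\le6n\epsilon^2.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:gain}}
\begin{proof}
Keep the notation of Appendix \ref{app:wait}. Before time $\tau$, the energy of the components other than $H$ does not increase. So $\Phi_t-\Phi_0\le Q(y(t))-Q(y(0))$ for $t<\tau$. Put
\[
Y_t=\exp\Big(\frac{Q(y(t))-Q(y(0))}{16\theta}\Big).
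\]

\emph{Step 1: exponential moments.} We show that for all $t$ and $s$,
\begin{equation}\label{moments}
\E Y_t\le2,\qquad \E[Y_{s+t_0}\mid\mathcal F_s]\le2\ \text{ on }\{s<\tau\}.
\end{equation}
We use the bound $\E e^{\beta\xi(1)}\le e^{\beta^2\delta^2/2}$. Expanding $z(t)$ in the basis $(\psi_l)$ gives $Q(z(t))=\sum_{l\ge1}q_lX_l^2$, where
\[
q_l=\frac{\delta^2w_1^2\psi_l(1)^2}{2-\mu_l},\qquad X_l=\frac{\sqrt{1-(1-\mu_l)^2}}{\delta}\sum_{s<t}(1-\mu_l)^s\xi(t-s).
\]
Here $\E e^{\beta X_l}\le e^{\beta^2/2}$ for all $\beta$. Averaging over a centered normal $\beta$ of variance $1/2$ gives $\E e^{X_l^2/4}\le\sqrt2$. By Lemma \ref{lem:basic}(a), $\sum_lq_l\le2\theta$. Convexity of the exponential now yields
\begin{equation}\label{fluct}
\E e^{Q(z(t))/(8\theta)}\le\sqrt2.
\end{equation}

Next write $Q(y(t))-Q(y(0))=X-b+Q(z(t))$, where
\[
b=Q(y(0))-Q(A^ty(0))=\sum_{s<t}\Gamma(A^sy(0)),\qquad X=2\sum_{s<t}\xi(t-s)\,(LA^{t+s}y(0))_1.
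\]
The formula for $X$ uses the symmetry of $LA^s$. By Lemma \ref{lem:basic}(a), the squared coefficients of the noise terms in $X$ sum to at most $8w_1\sum_{s<t}\Gamma(A^{t+s}y(0))\le8kb$. Hence $\E e^{\beta X}\le e^{4\beta^2\theta b}$, and so $\E e^{(X-b)/(8\theta)}\le1$. Together with (\ref{fluct}), the Cauchy-Schwarz inequality gives $\E Y_t\le2^{1/4}$.

On $\{s<\tau\}$, (\ref{relax}) gives $Q(y(s+t_0))\le2\theta+2Q(z')$, where $z'$ is independent of $\mathcal F_s$ and distributed as $z(t_0)$. So (\ref{fluct}) bounds the conditional expectation in (\ref{moments}) by $e^{1/8}\sqrt2<2$.

\emph{Step 2: counting the times at which a switch is near.} Call a time $s$ \emph{near} if $s<\tau$ and some inactive link touching $H$ has length at most $(2t_0+3)\epsilon$ at time $s$. This event belongs to $\mathcal F_s$. Let
\[
a=4m(2t_0+3+5n)\epsilon,\qquad t_1=\lceil256(a/\delta+1)^2\rceil\ge4t_0.
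\]
We claim that $P\{\tau\le s+t_1\mid\mathcal F_s\}\ge1/2$ when $s$ is near. If the link has both ends in $H$, this follows from Lemma \ref{lem:wait}(ii) and Markov's inequality. Otherwise it is $ij$ with $i\in H$ and $j\notin H$. For $s\le t<\tau$, the opinion $x_j(t)$ stays in the convex hull of the opinions of its component at time $s$, so $|x_j(t)-x_i(s)|\le(2t_0+3+n)\epsilon$. The claim then follows from Lemma \ref{lem:wait}(iii), applied from time $s$, and (\ref{walk}).

Cover the near times by successive blocks of length $t_1$, each starting at the first near time not yet covered. Each block is the last one with conditional probability at least $1/2$. So the expected number of near times is at most $2t_1$.

\emph{Step 3: conclusion.} Let $\tau^\circ$ be the first switch of the noise-free system on the agents outside $H$. It is deterministic, possibly infinite, and $\tau=\min\{\sigma,\tau^\circ\}$. If $t_0<\tau=\sigma<\infty$, then by Lemma \ref{lem:wait}(i) an inactive link touching $H$ becomes active at time $\tau$. Lengths change by less than $2\epsilon$ in one step, so $\tau-1-t_0$ is near. Therefore
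\[
Y_{\tau-1}I_{\{\tau<\infty\}}\le\sum_{t<t_0}Y_t+Y_{\tau^\circ-1}I_{\{\tau^\circ<\infty\}}+\sum_{s\ge0}I_{\{s\text{ is near}\}}Y_{s+t_0}.
\]
By Steps 1 and 2, the right side has mean at most $2t_0+2+4t_1$. Jensen's inequality gives
\[
\E\big[(\Phi_{\tau-1}-\Phi_0)^+I_{\{\tau<\infty\}}\big]\le16\theta\ln(3+2t_0+4t_1).
\]
Since $\Lambda\ge\max\{n,\epsilon/\delta\}\ge2$, the argument of the logarithm is at most $\Lambda^C$.
\end{proof}

\section{Proof of Lemma \ref{lem:reach}}
\begin{proof}
The case of one agent is trivial. Otherwise let all notation refer to the network $H$.

We first find $\eta\in(0,\epsilon]$ such that $P\{T=0\}\ge1/2$ whenever $Q(x(0))\le\eta^2$. In the linear system (\ref{linear}), the term $A^ty(0)$ contributes at most $\eta\lambda_H^t$ to the length of a link $ij$. The variable $z_i(t)-z_j(t)$ has absolute value at most $\delta\kappa(H)\le\epsilon$. Either it vanishes identically, or it has a density bounded by $1/(2\delta|h|)$, where $h$ is the first nonzero term of the sequence $(A^s)_{i1}-(A^s)_{j1}$. Hence
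\[
P\{|y_i(t)-y_j(t)|>\epsilon\}\le K\eta\lambda_H^t,
\]
with $K$ depending only on $H$ and $\delta$. For small $\eta$, the sum over all links and all $t$ is at most $1/2$. If none of these events occurs, then $x(t)=y(t)$ for all $t$ and $T=0$.

Now choose $\delta'\in(0,\delta]$ that satisfies (\ref{weak}) and $\sqrt m\,\delta'\kappa(H)\le\eta/2$. By Theorem \ref{thm:time} there is an integer $t'$ such that, with noise strength $\delta'$, we have $P\{T\le t'\}\ge1/2$ from every state of spread at most $W$. Choose $t_*\ge t'$ with $\lambda_H^{t_*-t'}\sqrt m\,\epsilon\le\eta/2$. On $\{T\le t'\}$ the dynamics is linear from time $t'$ on, and so $Q(x(t_*))\le\eta^2$.

For noise of strength $\delta$, the event that $|\xi(s)|\le\delta'$ for all $s\le t_*$ has probability $(\delta'/\delta)^{t_*}$. Given this event, these variables are independent and uniform on $[-\delta',\delta']$. The Markov property at $t_*$ proves the lemma with $p=\frac14(\delta'/\delta)^{t_*}$.
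\end{proof}

\section{Proof of Lemma \ref{lem:example}}
\begin{proof}
For $n$ below any fixed bound, take a path with agent 1 at one end and use $\kappa\ge1$. So let $n$ be large. We attach heavier and heavier blocks alternately on the two sides of one link, so that a random walk started at agent 1 favors each side in turn on about $\ln n$ time scales.

Put $q=100$, $J=\lfloor\frac18\log_qn\rfloor$ and $k'=\min\{k,\lfloor n/2\rfloor\}$. For $1\le j\le J$, let $\ell_j=\lceil n^{1/4}\rceil q^j$ and $z_j=(-1)^j\ell_j$. Take a path whose vertices $[z]$ are indexed by the integers between $z_{J-1}$ and $z_J$. Join agent 1 to $[0]$ and to $k'-2$ new leaves, so that $w_1=k'$. Let $B_0$ be the set of vertices introduced so far. For each $j$, join a block $B_j$ to $[z_j]$ by one link:
\begin{itemize}
\item if $D\le n^{3/4}$, the block is a binary tree with $b_j=\lceil n^{3/4}\rceil q^j$ vertices and depth at most $\log_2n$, attached at its root;
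\item if $D>n^{3/4}$, the block is a clique with $b_j=\lceil n^{1/2}\rceil q^j\le2n^{5/8}$ vertices.
\end{itemize}
This uses at most $n/2+O(n^{7/8})$ vertices. Use the remaining ones to extend the path beyond $[z_J]$. The resulting network $G$ obeys the degree bounds, and it is a tree in the first case.

We have $w(B_0)\le3k'+O(n^{3/8})$. In the first case, $w(B_0)\le4n^{3/4}$ and $w(B_j)=3b_j-1$. In the second, $w(B_0)\le2n$ and $w(B_j)=b_j^2+1$. In both cases a geometric sum gives
\begin{equation}\label{heavy}
w(B_0\cup\dots\cup B_{j-1})\le w(B_j)/40,\qquad 1\le j\le J.
\end{equation}

Let $\V^+$ be the side of the bridge $[0][1]$ that contains $[1]$. For $r>0$, take $u$ and $\nu$ from Lemma \ref{lem:basic}(c), with agent 1 as the source $a$. By (\ref{flux}),
\begin{equation}\label{transform}
f(r):=\nu(\V^+)=u_{[0]}-u_{[1]}=\frac1{k'}\sum_{t\ge0}\frac{h_t}{(1+r)^{t+1}},\qquad h_t=(A^t)_{[0],1}-(A^t)_{[1],1}.
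\end{equation}

Fix $1\le j\le J-1$ and take $r=r_j:=1/(\ell_jw(B_j))$. Since $\nu(B_j)\le1$, some vertex of $B_j$ has $u\le\ell_j$. It lies within distance $2\ell_j$ of agent 1, so Lemma \ref{lem:basic}(c) gives $u\le3\ell_j$ everywhere. By (\ref{heavy}),
\[
\nu(B_0\cup\dots\cup B_{j-1})\le3/40.
\]
Let $B'$ consist of $[z_{j+1}]$ and all vertices that it separates from $[0]$. By (\ref{flux}), $u$ drops by at least $\nu(B')$ along each of the $\ell_{j+1}$ links from $[0]$ to $[z_{j+1}]$. Hence $\nu(B')\le3\ell_j/\ell_{j+1}=3/100$.

The side of the bridge that does not contain $B_j$ lies in $B_0\cup\dots\cup B_{j-1}\cup B'$, so its $\nu$-mass is less than $1/8$. Thus $f(r_j)\ge7/8$ for even $j$ and $f(r_j)\le1/8$ for odd $j$. For each $t$, the numbers $(1+r_j)^{-t-1}$ are monotone in $j$ and lie in $[0,1]$. So (\ref{transform}) gives
\[
\frac34(J-2)\le\sum_{j=1}^{J-2}|f(r_{j+1})-f(r_j)|\le\frac1{k'}\sum_{t\ge0}|h_t|\le\frac{\kappa(G)}{k'}.
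\]
Since $k'\ge k/3$, the lemma follows.
\end{proof}

\end{document}
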